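# A short proof of posterior consistency for probit stick-breaking mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Pati, Dunson and Tokdar's manuscript on conditional distribution estimation asserts that probit stick-breaking mixtures of Gaussian regressions are consistent in the sup-$L_1$ topology at every conditional density in their Kullback-Leibler support. We show that this assertion is false, even for uniformly distributed covariates. We then give a short proof of the theorem with the integrated $L_1$ topology in its place, under weaker assumptions on the prior. The key observation is that relative errors in the stick-breaking proportions do not accumulate. The Gaussian processes may be identically distributed, and the atoms may have polynomial tails. The method also covers fixed-$\pi$ dependent mixtures.

**AMS subject classifications:** Primary 62G07, 62G20.

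**Keywords and phrases:** Bayesian nonparametrics, Density regression, Posterior consistency, Probit stick-breaking process.

## 1. Introduction

A common Bayesian model for the law of a response $y$ given predictors $x$ is the mixture

$$
f(y\mid x)=\sum_{h=1}^\infty \pi_h(x)\,\frac1{\sigma_h}\,\phi\Big\{\frac{y-\mu_h(x)}{\sigma_h}\Big\}, \tag{1.1}
$$

with $\phi$ the standard normal density. MacEachern (1999) introduced dependent Dirichlet processes for such models. Chung and Dunson (2009) and Rodriguez and Dunson (2011) constructed the weights by probit stick-breaking.

Consistency proofs for these priors follow Schwartz (1965), Barron, Schervish and Wasserman (1999) and Ghosal, Ghosh and Ramamoorthi (1999). The work lies in finding a sieve of small entropy whose complement has exponentially small prior mass. For weights driven by Gaussian processes, such a sieve was proposed in the manuscript of Pati, Dunson and Tokdar, henceforth PDT. Related sieves appear in Norets and Pelenis (2014) for kernel stick-breaking and in Shen, Tokdar and Ghosal (2013) for Dirichlet mixtures. Bariletto and Walker (2026) remove many of the usual prior restrictions for location mixtures with a common scale and no predictors. We know of no treatment of infinitely many Gaussian process sticks other than PDT's.

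PDT's main result, their Theorem 6.11, claims consistency for the supremum over $x$ of the $L_1$ distance. **That statement is false, so it cannot be proved at its printed strength.** Theorem 6.1 below is a counterexample. What we prove, in Theorem 6.7, is consistency for the $L_1$ distance integrated over the covariate distribution. This covers every prior and every true density allowed by PDT, and more.

The abstract of the journal version (Pati, Dunson and Tokdar, 2013) omits the sup-$L_1$ claim. Our recollection, not checked against its text, is that its theorem uses the integrated distance. We therefore claim no novelty for that conclusion under PDT's assumptions. The contributions here are the proof, the weaker assumptions and the counterexample. All references to PDT's numbering are to the manuscript.

PDT approximate each of the first $m$ sticks to accuracy $\epsilon/m^2$, and they confine every atom to the same large set. Each choice costs entropy of order at least $m\log m$. To compensate, they need a tail bound of order $e^{-cm\log m}$ for the unbroken part of the stick, and processes that become nearly constant as $h$ grows. Their argument uses excursion bounds, a stochastic comparison of sums, seven coordinated sequences, and the reproducing kernel Hilbert space estimates of van der Vaart and van Zanten (2009).

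We keep their idea of truncating the stick, and reduce the entropy to $O(m)$ in two steps.

1. A relative error $\epsilon$ in every stick changes the mixture by $O(\epsilon)$, however many sticks there are. One fixed accuracy therefore suffices.
2. We bound the sum of the complexities of the components instead of their maximum. By Chernoff's bound the sum is $O(m)$.

The only tail estimate then needed is that the unbroken part has mean $2^{-m}$.

Several ingredients have precedents. Norets and Pati (2017) use relative errors for the weights of finite logit mixtures, and Li, Linero and Murray (2020) use Lipschitz bounds on the logarithm of a link. Balancing complexity against prior mass is the theme of Walker (2004) and Lijoi, Prünster and Walker (2005). Smoothness balls serve as sieves for Gaussian processes in Ghosal and Roy (2006). Moments of the unbroken stick are used by Ishwaran and James (2001).

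## 2. Notations

Let $\mathcal X=[0,1]^p$, let $\Phi$ be the standard normal distribution function, and put

$$\phi_{\beta,\sigma}(y\mid x)=\sigma^{-1}\phi\{(y-x'\beta)/\sigma\}.$$

We write $\|\cdot\|_1$ for the $L_1$ norm in $y$ and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. The norm $\|g\|_{C^s(T)}$ is the largest supremum over $T$ of the absolute value of a partial derivative of $g$ of order $0,\dots,s$. Positive constants $c,C$ may change from line to line. They may depend on the prior and on $\epsilon$, but never on $h,k,m,n$.

## 3. Gaussian process priors

Let $W$ be the stationary centered Gaussian process on $\mathbb R^p$ with covariance $\tau^2e^{-\|x-z\|^2}$. Comparing covariances shows that it can be realized as

$$
W(x)=\tau e^{-\|x\|^2}\sum_{j\in\{0,1,\dots\}^p}\xi_j\,(2^{|j|}/j!)^{1/2}x^j, \tag{3.1}
$$

with independent standard normal $\xi_j$. The power series is almost surely entire, so $W$ has smooth paths. For $a>0$, the series for $W(\sqrt a\,\cdot)$ has independent terms and converges uniformly on $\mathcal X$. Its support thus contains $e^{-a\|x\|^2}$ times any polynomial, and so is all of $C(\mathcal X)$.

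We use two classical facts. By Fernique (1970), a centered Gaussian element $X$ of a separable Banach space satisfies $Ee^{t\|X\|^2}<\infty$ for some $t>0$. In particular,

$$
E\exp\{t\|W\|^2_{C^s(\mathcal X)}\}<\infty\quad\text{for some }t=t(s)>0. \tag{3.2}
$$

By Kolmogorov and Tikhomirov (1961), for an integer $s\ge1$ and $0<\delta\le R$, the ball $\{\|g\|_{C^s(\mathcal X)}\le R\}$ can be divided into at most

$$
\exp\{C_{p,s}(R/\delta)^{p/s}\} \tag{3.3}
$$

sets of $\|\cdot\|_\infty$-diameter at most $\delta$. See also Theorem 2.7.1 of van der Vaart and Wellner (1996).

## 4. Conditional density estimation

The observations $(x_i,y_i)$ are i.i.d., with $x_i\sim Q$ and $y_i\mid x_i\sim f_0(\cdot\mid x_i)$. Here $Q$ is any probability measure on $\mathcal X$.

Both priors below are built from three mutually independent sequences:

- independent copies $W_h$ of $W$;
- i.i.d. atoms $(\beta_h,\sigma_h)\sim G_0$ on $\mathbb R^p\times(0,\infty)$;
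- nonnegative inverse bandwidths $A=(A_h)$, which may depend on one another.

Put $\alpha_h(x)=W_h(\sqrt{A_h}\,x)$. Given $A$, these processes are independent with covariances $\tau^2e^{-A_h\|x-z\|^2}$. Prior probability is denoted by $\Pi$.

### 4.1. Predictor dependent mixtures of Gaussian linear regressions

The $\mathrm{MGLR}_x$ prior is the law of

$$
f=\sum_{h\ge1}\pi_h\,\phi_{\beta_h,\sigma_h},\qquad \pi_h=V_h\prod_{l<h}(1-V_l),\qquad V_h=\Phi(\alpha_h). \tag{4.1}
$$

Let $R_m=\prod_{h\le m}(1-V_h)$. Given $A$, the factors of $R_m(x)$ are independent, and each has mean $1/2$ by symmetry. Hence

$$
E\,R_m(x)=2^{-m}\qquad\text{for every }x. \tag{4.2}
$$

In particular, the weights sum to one almost surely at each $x$.

PDT's Theorem 6.11 makes the following assumptions.

**C1.** There are $a_n,h_n\uparrow\infty$ and $l_n\downarrow0$ with $a_n/l_n=O(n)$ and $h_n/l_n=O(e^n)$, such that $G_0(\|\beta\|>a_n\text{ or }\sigma\notin[l_n,h_n])\le Ce^{-cn}$.

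**C2.** $A_h\to0$ in distribution. There are $\eta,\eta_0>0$, $\delta_n=O\{(\log n)^2n^{-5/2}\}$ and $r_n\uparrow\infty$ with $r_n^pn^\eta(\log n)^{p+1}=o(n)$, such that for every $h$

$$
\Pi(A_h>\delta_n)\le\exp\{-n^{-\eta_0}h^{(\eta_0+2)/\eta}\log h\},\qquad \Pi(A_h>r_n)\le e^{-n}.
$$

We need only the following.

**M1.** $\int(\|\beta\|+\sigma+\sigma^{-1})^t\,dG_0<\infty$ for some $t>0$.

**M2.** For some $b>p/2$ and $L>0$, $\ \Pi(\sum_{h\le m}A_h^b>Lm)\le Ce^{-cm}$ for all $m$.

### 4.2. Gaussian mixtures of fixed-$\pi$ dependent processes

The second prior is (1.1) with $\mu_h(x)=x'\beta_h+\alpha_h(x)$. The weights $(\pi_h)$ form a random probability vector that does not depend on $x$.

## 5. Notions of neighborhoods

The integrated $L_1$ and sup-$L_1$ distances are

$$
d(f,g)=\int\|f(\cdot\mid x)-g(\cdot\mid x)\|_1\,dQ(x),\qquad d_{SS}(f,g)=\sup_{x\in\mathcal X}\|f(\cdot\mid x)-g(\cdot\mid x)\|_1 .
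$$

Let $KL(f_0,f)=\iint f_0\log(f_0/f)\,dy\,dQ$. We write $f_0\in KL(\Pi)$ if $\Pi\{KL(f_0,f)<\epsilon\}>0$ for every $\epsilon>0$. The posterior $\Pi_n$ given $n$ observations is *strongly consistent* at $f_0$ for a distance $\rho$ if $\Pi_n\{\rho(f,f_0)>\epsilon\}\to0$ almost surely for every $\epsilon>0$.

PDT's Theorem 6.11 asserts that C1, C2 and $f_0\in KL(\Pi)$ imply strong consistency for $d_{SS}$.

## 6. Posterior consistency in $\mathrm{MGLR}_x$ mixtures

### 6.1. Kullback-Leibler property without sup-$L_1$ consistency

**Theorem 6.1.** *Let $p=1$, let $Q$ be uniform on $[0,1]$, and let $f_0(y\mid x)=\phi(y-1)$. Suppose that $G_0$ has full support and that every $A_h$ is almost surely positive. Then $f_0\in KL(\Pi)$, but*

$$\Pi_n\{d_{SS}(f,f_0)>2/3\}=1\quad\text{for every }n.$$

*Some priors of this kind satisfy C1 and C2.*

*Proof.* At $x=0$ all components have mean zero. So $f(\cdot\mid0)$ gives mass $1/2$ to $(0,\infty)$, whereas $f_0(\cdot\mid0)$ gives it mass $\Phi(1)$. Thus $d_{SS}(f,f_0)\ge2\Phi(1)-1>2/3$ almost surely under the prior, and hence under the posterior.

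For the Kullback-Leibler property, fix $m$ and let $I_h=((h-1)/m,h/m)$. Using $f\ge\pi_h\phi_{\beta_h,\sigma_h}$ on $I_h$ gives

$$
KL(f_0,f)\le\sum_{h=1}^m\int_{I_h}\Big\{-\log\pi_h(x)+\log\sigma_h+\frac{1+(1-x\beta_h)^2}{2\sigma_h^2}-\frac12\Big\}dx. \tag{6.1}
$$

Evaluate the right side at $\sigma_h=1$, $\beta_h=m/h$ and $\alpha_h(x)=t(h/m-x)$, with $t>0$. On $I_h$ we have $|1-x\beta_h|\le1/h$ and $\pi_h(x)\ge2^{-m}$, and $\pi_h(x)\to1$ as $t\to\infty$. The limit of the right side is therefore at most $(2m)^{-1}\sum_hh^{-2}<1/m$.

The right side of (6.1) is continuous in $(\alpha_h,\beta_h,\sigma_h)_{h\le m}$, with the supremum norm on the $\alpha_h$. It is thus below $1/m$ on a nonempty open set. By Section 3 and conditional independence given $A$, that set has positive prior probability. Since $m$ is arbitrary, $f_0\in KL(\Pi)$.

Finally, take independent $\beta\sim N(0,1)$ and $\sigma^{-2}\sim\mathrm{Exp}(1)$. Then C1 holds with $a_n=\sqrt n$, $l_n=n^{-1/2}$ and $h_n=e^{n/2}$. Take $A_h=h^{-15}\sqrt{\zeta_h}$ with independent $\zeta_h\sim\mathrm{Exp}(1)$, so that $\Pi(A_h>u)=\exp(-h^{30}u^2)$. Then C2 holds with $\eta=1/4$, $\eta_0=5$, $\delta_n=n^{-5/2}$ and $r_n=\sqrt n$. $\square$

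**Remark 6.2.** The error in PDT's proof is in the construction of tests. They know that the conditional $L_1$ distance is at least $\epsilon/2$ on a set $C_k$, and use $\epsilon/2$ as a lower bound for its integral over $C_k$. The missing factor $Q(C_k)$ can be arbitrarily small.

Adding an intercept and moving the covariates away from the origin does not by itself repair the statement. On $[x_0,x_0+1]$, take component means $\gamma_h+(x-x_0)\beta_h$ with independent $\gamma_h$ uniform on $[-1/2,1/2]$. The Kullback-Leibler argument is unchanged. But $f(\cdot\mid x_0)$ gives mass at most $1/2$ to $(1/2,\infty)$, so $d_{SS}(f,f_0)\ge2\Phi(1/2)-1$.

If $Q$ lacks full support, there is an obstruction for every prior. Let $w\not\equiv0$ be continuous and vanish on the support of $Q$. Then $f_0(y\mid x)$ and $f_0(y-w(x)\mid x)$ have the same Kullback-Leibler neighborhoods and give the data the same law. The posterior cannot be $d_{SS}$-consistent at both. This also applies to PDT's Theorem 7.5.

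### 6.2. Strong consistency with the integrated $L_1$ neighborhood

We use the criterion of Schwartz (1965) and Ghosal, Ghosh and Ramamoorthi (1999) in the following form. Appendix A gives the standard proof.

**Theorem 6.3.** *Suppose that for every $\epsilon>0$ there are events $E_m$, $m\ge1$, such that*

1. *$\Pi(E_m^c)\le Ce^{-cm}$;*
2. *the densities $f$ occurring on $E_m$ fall into at most $e^{Cm}$ classes of $d$-diameter at most $\epsilon$.*

*Then the posterior is strongly consistent for $d$ at every $f_0\in KL(\Pi)$.*

The first lemma is the main point. Its error term $3\epsilon$ does not grow with $m$.

**Lemma 6.4.** *Let $f$ and $\tilde f$ be stick-breaking mixtures of densities $\phi_h$ and $\tilde\phi_h$, with proportions $V_h$ and $\tilde V_h$. If*

$$
|V_h-\tilde V_h|\le\epsilon V_h\quad\text{and}\quad\|\phi_h-\tilde\phi_h\|_1\le\epsilon\qquad\text{for all }h\le m,
$$

*then $\|f-\tilde f\|_1\le3\epsilon+2\prod_{h\le m}(1-V_h)$.*

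*Proof.* Let $g_h$ be the mixture obtained by starting the stick-breaking at index $h$. Then $g_1=f$, $\|g_h\|_1\le1$ and $g_h=V_h\phi_h+(1-V_h)g_{h+1}$. Define $\tilde g_h$ in the same way. Subtracting,

$$
g_h-\tilde g_h=V_h(\phi_h-\tilde\phi_h)+(V_h-\tilde V_h)(\tilde\phi_h-\tilde g_{h+1})+(1-V_h)(g_{h+1}-\tilde g_{h+1}).
$$

So $D_h=\|g_h-\tilde g_h\|_1$ satisfies $D_h\le3\epsilon V_h+(1-V_h)D_{h+1}$ for $h\le m$. Equivalently,

$$D_h-3\epsilon\le(1-V_h)(D_{h+1}-3\epsilon).$$

Iterate from $h=1$ to $m$ and use $D_{m+1}\le2$. $\square$

Next we measure the complexity of one component. With $b>p/2$ as in M2, fix an integer $s$ so large that

$$\frac p{2b}+\frac{3p}{2s}\le1. \tag{6.2}$$

Let $Z_h$ be the $C^s$ norm of $W_h$ on $[0,\sqrt{A_h}]^p$, and define the positive integer

$$
K_h=\big\lceil A_h^b+Z_h^2+\log(\|\beta_h\|+\sigma_h+\sigma_h^{-1})\big\rceil .
$$

By the chain rule, $K_h\le k$ implies that $(\alpha_h,\beta_h,\sigma_h)$ lies in

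$$
\Theta_k=\big\{(\alpha,\beta,\sigma):\ \|\alpha\|_\infty\le\sqrt k,\ \ \|\alpha\|_{C^s(\mathcal X)}\le k^{1/2+s/(2b)},\ \ \|\beta\|+\sigma+\sigma^{-1}\le e^k\big\}.
$$

**Lemma 6.5.** *For $0<\epsilon<1$, the set $\Theta_k$ can be divided into at most $e^{Ck}$ cells such that any two members of a cell satisfy, for all $x\in\mathcal X$,*

$$
\|\alpha-\tilde\alpha\|_\infty\le\frac\epsilon{4k},\qquad |\Phi(\alpha(x))-\Phi(\tilde\alpha(x))|\le\epsilon\,\Phi(\alpha(x)),\qquad \|\phi_{\beta,\sigma}(\cdot\mid x)-\phi_{\tilde\beta,\tilde\sigma}(\cdot\mid x)\|_1\le\epsilon .
$$

*Proof.* By (3.3) and (6.2), the first inequality can be achieved with at most

$$\exp\{C(k^{3/2+s/(2b)})^{p/s}\}\le e^{Ck}$$

cells for $\alpha$. It implies the second inequality. Indeed, the Mills ratio bound $\phi(u)/\Phi(u)\le1+|u|$ shows that $\log\Phi$ is $2k$-Lipschitz on $[-\sqrt k,\sqrt k]$. Hence $|\Phi(\tilde\alpha)/\Phi(\alpha)-1|\le e^{\epsilon/2}-1\le\epsilon$.

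Each partial derivative of $\phi_{\beta,\sigma}(\cdot\mid x)$ with respect to $(\beta,\sigma)$ has $L_1$ norm at most $2/\sigma\le2e^k$. For the third inequality it therefore suffices to cut $[-e^k,e^k]^p\times[e^{-k},e^k]$ into boxes with sides at most $\epsilon e^{-k}/(2p+2)$. This takes at most $(Ce^{2k})^{p+1}$ boxes. Take products of the two partitions. $\square$

**Lemma 6.6.** *Under M1 and M2 there is an integer $B$ such that $\Pi(\sum_{h\le m}K_h>Bm)\le Ce^{-cm}$.*

*Proof.* At most $(1+\sqrt{A_h})^p$ unit cubes cover $[0,\sqrt{A_h}]^p$. By stationarity and (3.2), $E(e^{tZ_h^2}\mid A)\le C(1+\sqrt{A_h})^p$ for small $t>0$. Together with M1, this gives constants $t,D>0$ such that

$$
E(e^{tK_h}\mid A)\le\exp\{D(1+A_h^b)\}. \tag{6.3}
$$

The $K_h$ are independent given $A$. On the event $\sum_{h\le m}A_h^b\le Lm$, Markov's inequality yields

$$
\Pi\Big(\sum_{h\le m}K_h>Bm\ \Big|\ A\Big)\le e^{-tBm+D(1+L)m}\le e^{-m}
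$$

when $B$ is large. By M2, the complement of that event has probability at most $Ce^{-cm}$. $\square$

**Theorem 6.7.** *Let $\Pi$ be the prior (4.1). Assume M1 and M2, which hold in particular under C1 and C2. Then, for any $Q$, the posterior is strongly consistent for $d$ at every $f_0\in KL(\Pi)$.*

*Proof.* Fix $0<\epsilon<1$ and put

$$
E_m=\Big\{\sum_{h\le m}K_h\le Bm,\quad\int R_m\,dQ\le\epsilon\Big\}.
$$

Lemma 6.6, (4.2) and Markov's inequality give $\Pi(E_m^c)\le Ce^{-cm}+2^{-m}/\epsilon$.

Classify the outcomes in $E_m$ by the vector $(K_1,\dots,K_m)$ and, for each $h\le m$, by the cell of $\Theta_{K_h}$ containing $(\alpha_h,\beta_h,\sigma_h)$. There are $\binom{Bm}{m}\le2^{Bm}$ vectors of $m$ positive integers with sum at most $Bm$. For each of them, Lemma 6.5 allows at most $\prod_he^{CK_h}\le e^{CBm}$ choices of cells. The number of classes is thus at most exponential in $m$.

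If $f$ and $\tilde f$ are in one class, Lemma 6.4 applies at every $x$. Integrating,

$$d(f,\tilde f)\le3\epsilon+2\int R_m\,dQ\le5\epsilon.$$

As $\epsilon$ is arbitrary, Theorem 6.3 gives consistency.

It remains to compare the assumptions. Under C1, $a_n+h_n+l_n^{-1}=O(e^n)$. Hence $G_0(\|\beta\|+\sigma+\sigma^{-1}>Ce^n)\le Ce^{-cn}$, which gives M1 for $t<c$.

Under C2 with $n=m$, we have $\Pi(A_h>\delta_m)\le2^{-m^2}$ whenever $h>m^\eta$. So, outside an event of probability at most $me^{-m}+m2^{-m^2}$,

$$\sum_{h\le m}A_h^p\le m^\eta r_m^p+m\delta_m^p=O(m).$$

This is M2 with $b=p$. $\square$

Two consequences retain part of the purpose of the sup-$L_1$ claim.

**Corollary 6.8.** *Assume M1, M2 and $f_0\in KL(\Pi)$.*

*(i) The posterior is strongly consistent for the $\nu$-integrated $L_1$ distance, for every probability measure $\nu\ll Q$.*

*(ii) Suppose that $Q$ has full support and that $x\mapsto f_0(\cdot\mid x)$ is $L_1$-continuous. Let $f^r(\cdot\mid x)$ be the $Q$-average of $f(\cdot\mid z)$ over $\|z-x\|<r$. For every $\epsilon>0$ and every sufficiently small fixed $r>0$, $\Pi_n\{d_{SS}(f^r,f_0)>\epsilon\}\to0$ almost surely.*

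*Proof.* The distance in (i) is at most $M\,d(f,f_0)+2\nu(d\nu/dQ>M)$ for every $M$. For (ii), let $\omega$ be the modulus of continuity of $x\mapsto f_0(\cdot\mid x)$. Then

$$
d_{SS}(f^r,f_0)\le\omega(r)+\frac{d(f,f_0)}{\inf_xQ\{z:\|z-x\|<r\}},
$$

and the infimum is positive by compactness. $\square$

**Remark 6.9.** By Chernoff's bound, M2 holds for i.i.d. $A_h$ with $E\exp(tA_1^b)<\infty$ for some $t>0$ and $b>p/2$. This includes a fixed common bandwidth, which C2 excludes. M1 allows Cauchy priors on $\beta$ and half-Cauchy priors on $\sigma$, which C1 excludes.

## 7. Posterior consistency in fixed-$\pi$ dependent mixtures

The same counting applies to the prior of Section 4.2. The proof is in Appendix B.

**Theorem 7.1.** *Assume M1 and $\int e^{t/\sigma}dG_0<\infty$ for some $t>0$. Suppose there are $b>p/2$, $L>0$ and integers $1\le N_m\le m$ such that, for every $\epsilon>0$,*

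$$
\Pi\Big(\sum_{h>N_m}\pi_h>\epsilon\Big)+\Pi\Big(\sum_{h\le N_m}A_h^b>Lm\Big)\le Ce^{-cm}. \tag{7.1}
$$

*Then the posterior is strongly consistent for $d$ at every $f_0\in KL(\Pi)$.*

**Remark 7.2.** PDT's Theorem 7.5 assumes C1 for a product measure $G_0$, a fixed gamma law for $A_h^{p(1+\eta_2)/\eta_2}$ with $\eta_2>0$, and

$$\Pi\Big(\sum_{h\ge n}\pi_h>\epsilon\Big)\le C\exp\{-n^{1+\eta_2}(\log n)^{p+1}\}.$$

These imply our assumptions. The exponential moment follows from $l_n^{-1}=O(n)$. For (7.1), take $b=p$ and $N_m=\lceil m^{1/(1+\eta_2)}\rceil$. The first term is then at most $Ce^{-m}$. Outside an event of probability $Ce^{-cm}$, each $A_h^p$ with $h\le N_m$ is at most $m^{\eta_2/(1+\eta_2)}$, so their sum is at most $2m$.

**Remark 7.3.** Ordinary Dirichlet process weights with precision $a$ satisfy $E\sum_{h>m}\pi_h=\{a/(1+a)\}^m$. Under M2 they therefore satisfy (7.1) with $N_m=m$, although they violate PDT's tail assumption.

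## 8. Discussion

For the integrated distance, consistency requires neither fading covariate dependence in the later sticks nor unusually fast decay of fixed weights. Those restrictions compensate for logarithmic factors in the entropy, which Lemmas 6.4 and 6.6 remove.

The sup-$L_1$ claim fails under PDT's assumptions. We have not settled whether it holds if one adds, all together, an intercept, a base measure of full support and a covariate density bounded away from zero. That would require control of the posterior on covariate sets of vanishing probability, which the tests used here do not provide.

## Appendix A: Proof of Theorem 6.3

Let $P_f$ be the law of $(x,y)$ under $f$ and $Q$. Write $P_0=P_{f_0}$, and let $\mathbb P_n$ be the empirical measure. Fix $\epsilon>0$ and put $U=\{f:d(f,f_0)>5\epsilon\}$. For large $n$ take $m=\lfloor n\epsilon^2/C\rfloor$, so that $E_m$ has at most $e^{n\epsilon^2}$ classes.

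From each class meeting $U$ choose a member $f_j\in U$, and let $S_j=\{(x,y):f_j(y\mid x)>f_0(y\mid x)\}$. Every $f$ in that class satisfies

$$
P_f(S_j)-P_0(S_j)\ge\tfrac12d(f_j,f_0)-\tfrac12d(f,f_j)>2\epsilon .
$$

Let $T_n$ be the indicator that $\mathbb P_n(S_j)>P_0(S_j)+\epsilon$ for some $j$. By Hoeffding's inequality, a one-sided deviation of size $\epsilon$ in an empirical frequency has probability at most $e^{-2n\epsilon^2}$. Hence $P_0^nT_n\le e^{-n\epsilon^2}$, and $P_f^n(1-T_n)\le e^{-2n\epsilon^2}$ for every $f\in U$ occurring on $E_m$.

Put $\Lambda_n(f)=\prod_{i\le n}f(y_i\mid x_i)/f_0(y_i\mid x_i)$. By Fubini's theorem, for some $\gamma>0$ and all large $n$,

$$
P_0^n\Big[(1-T_n)\int_U\Lambda_n\,d\Pi\Big]\le e^{-2n\epsilon^2}+\Pi(E_m^c)\le e^{-3\gamma n}.
$$

Markov's inequality and the Borel-Cantelli lemma show that, almost surely, $T_n=0$ and $\int_U\Lambda_n\,d\Pi\le e^{-2\gamma n}$ for all large $n$.

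For each $f$ with $KL(f_0,f)<\gamma$, the strong law gives $e^{\gamma n}\Lambda_n(f)\to\infty$ almost surely. These $f$ have positive prior mass. By Fubini's theorem and Fatou's lemma, $e^{\gamma n}\int\Lambda_n\,d\Pi\to\infty$ almost surely. Therefore, almost surely,

$$\Pi_n(U)=\frac{\int_U\Lambda_n\,d\Pi}{\int\Lambda_n\,d\Pi}\le e^{-\gamma n}\quad\text{for all large }n.\qquad\square$$

## Appendix B: Proof of Theorem 7.1

Put $K_h'=K_h+\lceil1/\sigma_h\rceil$. By the Cauchy-Schwarz inequality, (6.3) holds for $K_h'$ with new constants. The proof of Lemma 6.6 and (7.1) then show that, for a large integer $B$ and any $0<\epsilon<1$, the event

$$
E_m=\Big\{\sum_{h\le N_m}K_h'\le Bm,\quad\sum_{h>N_m}\pi_h\le\epsilon\Big\}
$$

satisfies $\Pi(E_m^c)\le Ce^{-cm}$.

Classify its outcomes by recording, for each $h\le N_m$, the integer $K_h'$, the cell of $\Theta_{K_h'}$ containing $(\alpha_h,\beta_h,\sigma_h)$, and the integer $\lfloor m\pi_h/\epsilon\rfloor$. As before, the first two records take at most $e^{Cm}$ values. The third is a vector of $N_m$ nonnegative integers with sum at most $m/\epsilon$, so it takes at most $2^{m+m/\epsilon}$ values.

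Consider two outcomes in one class. By Lemma 6.5, for each $h\le N_m$ and each $x$, their $h$th kernels differ in $L_1$ by at most $\epsilon+\|\alpha_h-\tilde\alpha_h\|_\infty/\sigma_h\le2\epsilon$. Their first $N_m$ weights differ by at most $\epsilon$ in total, and each tail has mass at most $\epsilon$. The class therefore has $d$-diameter at most $5\epsilon$, and Theorem 6.3 applies. $\square$

## References

BARILETTO, N. and WALKER, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support. arXiv:2612.37389.

BARRON, A., SCHERVISH, M. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

CHUNG, Y. and DUNSON, D. (2009). Nonparametric Bayes conditional distribution modeling with variable selection. *J. Amer. Statist. Assoc.* **104** 1646–1660.

FERNIQUE, X. (1970). Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris Sér. A* **270** 1698–1699.

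GHOSAL, S., GHOSH, J. and RAMAMOORTHI, R. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27** 143–158.

GHOSAL, S. and ROY, A. (2006). Posterior consistency of Gaussian process prior for nonparametric binary regression. *Ann. Statist.* **34** 2413–2429.

ISHWARAN, H. and JAMES, L. (2001). Gibbs sampling methods for stick-breaking priors. *J. Amer. Statist. Assoc.* **96** 161–173.

KOLMOGOROV, A. and TIKHOMIROV, V. (1961). $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17** 277–364.

LI, Y., LINERO, A. and MURRAY, J. (2020). Adaptive conditional distribution estimation with Bayesian decision tree ensembles. arXiv:2005.02490.

LIJOI, A., PRÜNSTER, I. and WALKER, S. G. (2005). On consistency of nonparametric normal mixtures for Bayesian density estimation. *J. Amer. Statist. Assoc.* **100** 1292–1296.

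MACEACHERN, S. (1999). Dependent nonparametric processes. In *Proceedings of the Section on Bayesian Statistical Science* 50–55.

NORETS, A. and PATI, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* **33** 980–1012.

NORETS, A. and PELENIS, J. (2014). Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory* **30** 606–646.

PATI, D., DUNSON, D. and TOKDAR, S. Posterior consistency in conditional distribution estimation. Manuscript, Duke University. Cited as PDT.

PATI, D., DUNSON, D. and TOKDAR, S. (2013). Posterior consistency in conditional distribution estimation. *J. Multivariate Anal.* **116** 456–472.

RODRIGUEZ, A. and DUNSON, D. (2011). Nonparametric Bayesian models through probit stick-breaking processes. *Bayesian Anal.* **6** 145–178.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

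SHEN, W., TOKDAR, S. and GHOSAL, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623–640.

VAN DER VAART, A. and VAN ZANTEN, J. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* **37** 2655–2675.

VAN DER VAART, A. and WELLNER, J. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WALKER, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.
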